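# What Is Time Worth in Uniform Discrete Diffusion?

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained uniform diffusion models (UDMs) lose little when their time input is removed. Existing explanations concern Bayes-optimal predictors, which trained networks are not. We determine what time is worth to an arbitrary network: in the worst case, a factor $\Theta(\sqrt L)$ in computation, where $L$ is the sequence length. Every time-conditioned model can be converted into a model that never sees time and makes $O(\sqrt L\log(1/\varepsilon))$ parallel calls to the original. On every individual sequence, the conversion keeps a $1-\varepsilon$ fraction of the original's NELBO gain over uniform guessing, up to $\widetilde O(\sqrt L)$ nats. Conversely, relative to a random oracle, there are data on which one oracle call suffices when time is given, while $o(\sqrt L)$ calls without time achieve almost nothing. For the plug-in parameterization used in practice, any accurate estimator of the noise level makes time removable, possibly at constant overhead. In turn, a confident time-agnostic predictor that time cannot improve must contain such an estimator.

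## 1 Introduction

The optimal predictor of a masked diffusion model does not depend on time (Zheng et al., 2025; Ou et al., 2025). Hong et al. (2026) asked whether uniform diffusion can also do without it. They proved that the population optimum depends on time, whereas the optimum for a well-separated finite training set barely does. They also found that trained time-agnostic networks match time-conditioned ones.

As they point out, these theorems do not cover the networks in their experiments. The finite-data optimum identifies which training sequence was corrupted, and the population optimum may be intractable. A trained network is neither. Even when the corrupted sequence determines the time, a network of limited size may be unable to compute it. We therefore ask:

> *Given any time-conditioned network, how much computation does it take to do equally well without time?*

**First, we remove time from every learned model.** We add a little noise to the input, evaluate the network at $O(\sqrt L)$ random times, and weight the outputs by how well they undo the added noise (Theorem 1). This requires no training. The guarantee holds for each sequence, and hence on training, held-out and out-of-distribution data alike. With polynomially many calls, the loss falls to logarithmically many nats per sequence (Theorem 2).

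**Second, we show that the factor $\sqrt L$ is necessary.** We construct data for which time selects one of $\Theta(\sqrt L)$ expensive computations. A model without time must try a constant fraction of them, however it is trained (Theorem 3). These data are well separated in the sense of Hong et al., so separation alone cannot explain why learned models do without time.

**Finally, we identify when the plug-in parameterization can drop time.** The conversion above outputs reverse rates directly. A standard UDM instead predicts clean tokens and passes them through a time-dependent formula. There, the deciding question is whether the noise level can be estimated (Theorems 4 and 5).

## 2 Background

Related work is discussed in Appendix A. All proofs are in Appendix B.

**Notation.** Sequences lie in $[K]^L$ with $K,L\ge2$, and $\nu$ is the uniform vector on $[K]$. Logarithms are natural. The symbols $u$, $\alpha=e^{-u}$ and $t=1-\alpha$ always describe the same instant. In the forward process $(Z_u)$, started at $Z_0=x$, each position *rings* at rate one, and a ring overwrites its token with a uniform token. Thus
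$$q_u(b\mid a)=\alpha\,\mathbb 1\{a=b\}+t/K .$$
We write $h(u)$ for the entropy of $q_u(\cdot\mid a)$ and set $U=\log(KL)$.

**Score models.** A *score* at $z$ is a positive array $S=(S^i_b)_{i\in[L],b\in[K]}$ with $S^i_{z^i}=1$. A *model* is a measurable map $s$ assigning a score to each $(z,u)$. Its sampler starts from uniform noise at time $U$ and sets position $i$ to $b$ at rate $s^i_b/K$. Let $D(a\|b)=a\log(a/b)-a+b$, and define the loss rate
$$\ell_u(z;S)=\frac1K\sum_{i,b}D(\lambda^i_b\,\|\,S^i_b),\qquad \lambda^i_b=\frac{q_u(b\mid x^i)}{q_u(z^i\mid x^i)} .$$
The NELBO (Campbell et al., 2022; Lou et al., 2024) is
$$\mathcal L(s;x)=L\big(\log K-h(U)\big)+\int_0^U\mathbb E\,\ell_u\big(Z_u;s(Z_u,u)\big)\,du .$$
The first term is at most one nat. We write $\mathcal L(s)$ for the average over the data, and assume that every model to be converted has finite NELBO.

For a randomized model we also average over its seed. For any data distribution, some fixed seed does at least as well.

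**Gain.** The trivial score $\mathbf 1$ has NELBO $\mathcal L_0=L\log K$. The *gain* of a model is $\mathcal G(s;x)=\mathcal L_0-\mathcal L(s;x)=\int_0^U\bar\gamma(u)\,du$, where
$$\gamma_u(z;S)=\ell_u(z;\mathbf 1)-\ell_u(z;S)=\frac1K\sum_{i,b}\big(\lambda^i_b\log S^i_b-S^i_b+1\big)$$
and $\bar\gamma(u)=\mathbb E\,\gamma_u(Z_u;s(Z_u,u))$.

**Two ways of removing time.** A *plug-in predictor* outputs a probability vector $f^i$ at each position. It uses the score
$$S^i_b=\pi^i_b/\pi^i_{z^i},\qquad \pi^i=\alpha f^i+t\nu \tag{1}$$
(Schiff et al., 2025; Gourevitch et al., 2026). Following Hong et al., we call a predictor *time-agnostic* if $f$ depends only on $z$, although (1) still uses time. We call a model *time-free* if its score depends only on $z$.

## 3 Time Can Be Removed from Every Learned Model

### 3.1 The Conversion

Fix a model $s$, extended by $s=\mathbf 1$ for $u>U$. Let $M\ge1$ and $\delta=L^{-1/2}$. On input $z$, compute $\hat s(z)$ as follows.

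1. Draw $\sigma\sim\mathrm{Unif}[0,\delta]$ and run the forward process from $z$ for duration $\sigma$, reaching $y$. Let $I$ be the set of positions that rang. For $i\in I$, let $b_i$ be the token overwritten by the last ring and $e_i$ the time since that ring. For $i\notin I$, let $e_i=\sigma$.
2. Draw independent guesses $\tau_1,\dots,\tau_M$ from the density in Proposition 2, which is essentially the arcsine law in $t$. Set $S_j=s(y,\tau_j+\delta)$ and $S_0=\mathbf 1$.
3. For $0\le j\le M$, compute
$$W_j=\Big(\prod_{i\in I}S^i_{j,b_i}\Big)\exp\Big(-\frac1K\sum_{i,b}e_i\,(S^i_{j,b}-1)\Big).$$
4. Output $\hat s^i=\sum_jW_jS_j^i\big/\sum_jW_j$ for $i\notin I$, and $\hat s^i=\mathbf 1$ for $i\in I$.

**Theorem 1 (Removing time with $\sqrt L$ calls).** *For every model $s$ and every sequence $x$, the time-free model $\hat s$ satisfies*
$$\mathcal G(\hat s;x)\ \ge\ \Big(1-e^{-M/(7\sqrt L)}\Big)\,\mathcal G(s;x)-5\sqrt L\,\log(KL)\log(M+1).$$

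With $M=\lceil7\sqrt L\log L\rceil$, the per-token NELBO rises by $O(\log(KL)\log L/\sqrt L)$. The network may be far from optimal and discontinuous in time. Its outputs need not be the scores of any distribution.

### 3.2 Why No Regularity Is Needed

The conversion evaluates $s$ at the wrong input and at the wrong time. Two exact statements replace the smoothness assumptions that this would ordinarily require.

To *freeze* a score obtained at time $v$ means to keep using it at earlier times $u$, except that positions that ring in $(u,v]$ receive $\mathbf 1$.

**Proposition 1 (Frozen predictions keep their gain).** *For every model and all $0<u<v$, the frozen score $s(Z_v,v)$ has expected gain rate at least $\bar\gamma(v)$ at time $u$.*

For the second statement, let $u\sim\mathrm{Unif}[0,U]$. Let $k$ count the positions that have not rung by time $u$, and let $p_k$ be the density of $u$ given $k$. Put
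$$\psi(u)=p_0(u)+2\sqrt{L\alpha/t},\qquad A=\int_0^U\psi(u)\,du .$$

**Proposition 2 (One of $O(\sqrt L)$ guesses can stand in for the true time).** *Let $\tau_1,\dots,\tau_M$ be independent with density $\psi/A$. There is an index $j^\star\in\{0,\dots,M\}$, determined by $k$, the guesses and independent coins, such that*
$$\Pr(j^\star\ne0)=1-e^{-M/(7\sqrt L)} .$$
*Given $j^\star\neq0$, the pair $(\tau_{j^\star},Z_u)$ has exactly the unconditional law of $(u,Z_u)$.*

This builds on the observation of Hong et al. that time acts only through a count of preserved tokens. They use it to describe the optimal predictor, but it also constrains how any network can perform. The conversion cannot compute $j^\star$, because $k$ is hidden. The weights $W_j$ nevertheless compete with it on every realization.

### 3.3 More Calls Give Logarithmic Loss

**Theorem 2 (Logarithmic loss).** *For every model $s$, there is a time-free model $\hat s$, making at most $4L^3U^4$ parallel calls to $s$, such that for every $x$,*
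$$\mathcal L(\hat s;x)\le\mathcal L(s;x)+4\log(LU)+10 .$$

At $L=1024$ and $K=50{,}258$, the loss is below $0.05$ nats per token.

> **Takeaway for arbitrary networks.** Anything a UDM achieves with time can be achieved without it, using about $\sqrt L$ parallel evaluations of the same weights.

## 4 Time Can Save a Factor $\sqrt L$

We model an expensive computation by a lookup in a uniformly random table $H$. A *blind $M$-lookup model* has at most $2^{L^{1/3}}$ bits of parameters, which may depend arbitrarily on $H$. Given $z$, it makes at most $M$ adaptive lookups. It is then told the time and may output any score. All other computation is free. This class includes time-free models and time-agnostic predictors, under any training procedure.

**Theorem 3 (Necessity of $\sqrt L$ calls).** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. For all sufficiently large $L$ and all $2\le K\le2^{L^{1/3}}$, there is a data distribution $p_H$, samplable with one lookup, such that:*

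1. *A time-conditioned plug-in predictor with one lookup and polynomial running time has NELBO at most $\varepsilon L\log K$, for every $H$.*
2. *Every blind model with at most $c_\varepsilon\sqrt L$ lookups has NELBO at least $(1-\varepsilon)L\log K$, on average over $H$.*

Applied to the predictor in part 1, Theorem 1 gives NELBO at most $3\varepsilon L\log K$ with $O(\sqrt L\log(1/\varepsilon))$ blind lookups. The order $\sqrt L$ is therefore exact. In particular, no black-box conversion can use $o(\sqrt L)$ calls.

A sequence from $p_H$ has a header and a body. The header encodes a random string $c$, and has already been corrupted at one of $\Theta(\sqrt L)$ retention levels $\beta_j$. The body is $H(c,j)$. After diffusion, the header reveals $c$ and approximately the product $\alpha\beta_j$. A model that knows $\alpha$ can divide to find $j$, while a blind model must search for it.

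With high probability, $2^{L^{1/3}}$ independent samples from $p_H$ use distinct table entries and differ pairwise in at least $L/4$ positions. For $K\ge L$, this is the regime in which Hong et al. prove that the finite-data optimum is nearly insensitive to time.

> **Takeaway for bounded computation.** Time can decide whether an efficient predictor works at all, even on data where the optimal predictor has little use for it.

## 5 When Plug-in Predictors Can Drop Time

Fix a data distribution. A *clock* is a possibly randomized function $\hat\alpha(z)\in[0,1]$. Its *error* is $\mathbb E(\hat\alpha(Z_u)-\alpha)^2$ with $t\sim\mathrm{Unif}[0,1]$.

### 5.1 A Clock Suffices

**Theorem 4 (From a clock to a time-agnostic predictor).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for all $K$ and all $L\ge C_\varepsilon$. Suppose a clock has error at most $\Delta\le1/C_\varepsilon$. Then, for every model $s$, there is a time-agnostic plug-in predictor $g$ with*
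$$\mathcal L(g)\le\mathcal L(s)+\varepsilon L\log K .$$
*On each input, $g$ calls the clock twice and calls $s$ at most $C_\varepsilon(1+\sqrt{\Delta L})$ times in expectation.*

For example, take a set of rare tokens forming a fraction $\mu\ge1/2$ of the vocabulary. Suppose their frequency in a clean sequence has mean $\mu_0\le1/4$ and variance $v$. Let $F(z)$ be their frequency in $z$. Then $(\mu-F(z))/(\mu-\mu_0)$, clipped to $[0,1]$, is a clock with error at most $16v+4/L$. If $v=O(1/L)$, the number of calls is bounded independently of $L$ and $K$.

Accurate clocks need not exist. If the data mix a distribution with a corrupted copy of itself, different noise levels produce identically distributed observations. Theorems 1 and 2 hold even then.

### 5.2 A Competitive Predictor Contains a Clock

For a time-agnostic predictor $g$ and an array $w$, define
$$\|w\|_z^2=\frac1L\sum_i\frac{\|w^i\|_1^2}{\max\{1,Kg^i_{z^i}(z)\}} .$$
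Thus $\|g(z)-\nu\|_z$ measures the confidence of $g$ at positions whose observed token it does not favor.

**Theorem 5 (From a time-agnostic predictor to a clock).** *For every time-agnostic predictor $g$, there are a clock $\hat\alpha$ and a time-conditioned model $\bar s$, each calling $g$ twice, such that for every data distribution and $t\sim\mathrm{Unif}[0,1]$,*
$$\mathbb E\Big[\|g(Z_u)-\nu\|_{Z_u}^2\,\big(\hat\alpha(Z_u)-\alpha\big)^2\Big]\le32\,\frac{\mathcal L(g)-\mathcal L(\bar s)}L+O\Big(\frac{\log(KL)\log L}{\sqrt L}\Big).$$

Hong et al. distinguish being insensitive to time from inferring it. Theorem 5 links the two. Either access to time improves on $g$, or $g$ reveals the time wherever it is confident.

> **Takeaway for plug-in UDMs.** Dropping time amounts to estimating the noise level, and a more precise estimate lowers the overhead.

## 6 Conclusion

In the worst case, time conditioning saves a learned UDM a factor $\Theta(\sqrt L)$ in computation. At fixed accuracy, it saves only a constant factor in network calls when the data carry a cheap clock with error $O(1/L)$.

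Our results concern the continuous-time NELBO and what networks can compute. They do not address few-step samplers or what gradient descent finds. The lower bound is relative to a random oracle, and the additive term in Theorem 1 is too large to be informative at $L\approx10^3$. The best additive term achievable with $\widetilde O(\sqrt L)$ calls remains open.

## References

- Batson, Royer (2019). Noise2Self: Blind denoising by self-supervision. ICML.
- Błasiok, Gopalan, Hu, Nakkiran (2023). When does optimizing a proper loss yield calibration? NeurIPS.
- Campbell et al. (2022). A continuous time framework for discrete denoising models. NeurIPS.
- Catoni (2004). *Statistical Learning Theory and Stochastic Optimization.* Springer.
- Chávez (2026). On the asymptotic redundancy of timestep conditioning in diffusion models. arXiv:2606.20416.
- Chen, Wang (2026). Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
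- Christensen, Kallsen, Strauch, Trottner (2025). Beyond fixed horizons. arXiv:2501.19373.
- Coretti, Dodis, Guo, Steinberger (2018). Random oracles and non-uniformity. EUROCRYPT.
- Cover (1991). Universal portfolios. *Mathematical Finance.*
- Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability.*
- Gourevitch et al. (2026). Uniform diffusion models revisited. arXiv:2605.22765.
- Helbling et al. (2026). What time is it? arXiv:2605.08344.
- Hong, Lai, Hayakawa, Takida, Ye, Mitsufuji (2026). Does uniform discrete diffusion need time? arXiv:2609.30977.
- Kadkhodaie, Pooladian, Chewi, Simoncelli (2026). Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639.
- Lou, Meng, Ermon (2024). Discrete diffusion modeling by estimating the ratios of the data distribution. ICML.
- Moran, Schmidt, Zhong, Coady (2020). Noisier2Noise. CVPR.
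- Ordentlich (2013). Denoising as well as the best of any two denoisers. ISIT.
- Ou et al. (2025). Your absorbing discrete diffusion secretly models the conditional distributions of clean data. ICLR.
- Schiff et al. (2025). Simple guidance mechanisms for discrete diffusion models. ICLR.
- Shen (2026). A statistical theory for blind denoising. arXiv:2609.33008.
- Sun, Jiang, Zhao, He (2025). Is noise conditioning necessary for denoising generative models? ICML.
- Unruh (2007). Random oracles and auxiliary input. CRYPTO.
- Xun, Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- Zheng et al. (2025). Masked diffusion models are secretly time-agnostic masked models and exploit inaccurate categorical sampling. ICLR.

## A Related Work

**Diffusion without time.** Hong et al. (2026) is the closest work. For Gaussian noise, Sun et al. (2025), Kadkhodaie et al. (2026), Helbling et al. (2026), Chávez (2026) and Shen (2026) study when one sample identifies its noise level, and what this implies for optimal denoisers. Christensen et al. (2025) obtain time-homogeneous reverse dynamics by using a random horizon. Theorems 1 and 2 differ in that they compete with an arbitrary network, bound the computation, and require no identifiability.

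**Square-root query bounds.** Xun and Price (2026) and Chen and Wang (2026) show that a sampler may have to scan about $\sqrt L$ noise levels to find a critical window. Our $\sqrt L$ also counts distinguishable noise levels. Their bounds concern sampling with a time-conditioned oracle, while ours concern the cost of each prediction when time is withheld.

**Borrowed techniques.** Evaluating denoisers on noisy data, or on added noise, appears in Batson and Royer (2019) and Moran et al. (2020). Ordentlich (2013) uses randomization to combine denoisers for a known channel. Wealth-weighted averaging is due to Cover (1991), and stopping a mixture at a random point is the progressive mixture rule (Catoni, 2004). Using a random string to defeat precomputation follows Unruh (2007) and Coretti et al. (2018). Theorem 4 uses the projection inequality of Csiszár (1975). Theorem 5 derives a property from the absence of a cheap improvement, in the spirit of Błasiok et al. (2023).

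## B Omitted Proofs

We take the given model to be deterministic, since its seed can be fixed and averaged over afterwards.

### B.1 Elementary Bounds

Summing over ordered pairs of tokens gives
$$\mathbb E\,\ell_u(Z_u;\mathbf 1)=Lh'(u),\qquad h'(u)=\tfrac{K-1}K\,\alpha\log\big(1+\tfrac{K\alpha}t\big)\le\alpha\log\tfrac Kt . \tag{2}$$
Since $\ell_u\ge0$, every expected gain rate is at most $h'(u)$ per position. This integrable upper bound justifies the exchanges of integrals below. Integrating (2) with $dt=\alpha\,du$, and using concavity of entropy, gives respectively
$$h(u)\le u\log(eK/u)\quad(u\le1),\qquad \log K-h(u)\le\alpha\log K . \tag{3}$$

The vector $\lambda^i$, the trivial score and every plug-in score have the form $(\pi_b/\pi_a)_b$ for a probability vector $\pi\ge t/K$. Their entries therefore lie in $[t/K,K/t]$ and have average at most $1/t$. For trivial or plug-in $S$, it follows that
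$$\ell_u(z;S)\le\frac Lt\Big(1+2\log\frac Kt\Big)\quad\text{for all }x,z. \tag{4}$$

### B.2 Proof of Proposition 1

Fix $i$ and condition on $Z_v^{-i}$, which is independent of the path of position $i$. Let $s_{ab}$ be the value of $s^i_b(Z_v,v)$ when $Z^i_v=a$. Write $q_u=q_u(\cdot\mid x^i)$, and define the linear functional
$$\Gamma(\mu)=\frac1K\sum_{a,b}\big[\mu(b)\log s_{ab}-\mu(a)(s_{ab}-1)\big].$$
At time $v$, the expected gain rate of $s$ at position $i$ is $\Gamma(q_v)$.

Put $\sigma=v-u$. With probability $e^{-\sigma}q_u(a)$, position $i$ holds $a$ at time $u$ and does not ring in $(u,v]$. The frozen score therefore has expected gain rate $e^{-\sigma}\Gamma(q_u)$ there. Now
$$q_v=e^{-\sigma}q_u+(1-e^{-\sigma})\nu ,$$
and $\Gamma(\nu)\le0$ because $\log s\le s-1$. Hence $\Gamma(q_v)\le e^{-\sigma}\Gamma(q_u)$. Average over $Z_v^{-i}$ and sum over $i$. ∎

### B.3 Proof of Proposition 2

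For $k\ge1$, the density $p_k$ is proportional on $[0,U]$ to
$$m_k(u)=k\tbinom Lk\alpha^kt^{L-k}=L\alpha\,\Pr\big(\mathrm{Bin}(L-1,\alpha)=k-1\big).$$
The beta integral gives $\int_0^\infty m_k=1$, while $\int_U^\infty m_k\le Le^{-U}\le1/2$. Thus $p_k\le2m_k$.

For $|\theta|\le\pi$ we have $|t+\alpha e^{\mathrm i\theta}|^{L-1}\le e^{-L\alpha t\theta^2/\pi^2}$. By Fourier inversion, the binomial probability is at most $(L\alpha t)^{-1/2}$. So $p_k\le\psi$ for all $k\ge0$. Since $\int_0^U\sqrt{\alpha/t}\,du\in[2\pi/3,\pi]$,
$$4\sqrt L\le A\le1+2\pi\sqrt L\le7\sqrt L . \tag{5}$$

Accept each guess $\tau_j$ with probability $p_k(\tau_j)/\psi(\tau_j)$. For every $k$, each guess is accepted with probability $1/A$, and the first accepted guess has density $p_k$. Some guess is accepted with probability at least $1-e^{-M/(7\sqrt L)}$. Discard successes with an independent coin to make this an equality. Let $j^\star$ be the first accepted index on success, and $0$ otherwise.

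Given $k$, the sequence $Z_u$ copies $x$ on a uniform $k$-subset and is uniform elsewhere. It is thus conditionally independent of both $u$ and $\tau_{j^\star}$. These two have the same conditional density, and success is independent of $(k,Z_u)$. ∎

### B.4 A Mixing Lemma

Read the forward path backward from time $v$, so that *lag* $\sigma$ means time $v-\sigma$. Write $\mathbb E_v$ for the corresponding expectation.

A *strategy* chooses a score $S_\sigma$ at the current state. It may use $\sigma$, $Z_v$, the rings and overwritten tokens at smaller lags, and an independent seed. It may not use $v$ or $x$. Given the seed, all our strategies are bounded above and away from zero.

The *wealth* $W_\sigma$ starts at $1$. It is multiplied by $S^i_{\sigma,b}$ upon reading a ring at $i$ that overwrote $b$. Between rings,
$$\frac d{d\sigma}\log W_\sigma=-\frac1K\sum_{i,b}(S^i_{\sigma,b}-1).$$
By Bayes' rule, such a ring is read at rate $\lambda^i_b/K$. The compensation formula for point processes therefore gives, for $\sigma\le v$,
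$$\mathbb E_v\log W_\sigma=\int_0^\sigma\mathbb E_v\,\gamma_{v-r}(Z_{v-r};S_r)\,dr\ \le\ L\log K . \tag{6}$$

**Lemma 1.** *Take strategies $S^{(0)}=\mathbf 1,S^{(1)},\dots,S^{(M)}$ and $B>0$. On input $z$, draw $\sigma\sim\mathrm{Unif}[0,B]$, run the forward process from $z$ for duration $\sigma$, and read it backward. Output*
$$\bar S_\sigma=\sum_jW^{(j)}_\sigma S^{(j)}_\sigma\Big/\sum_jW_\sigma^{(j)} .$$
*This time-free model $\hat s$ satisfies*
$$\mathcal G(\hat s;x)\ge\frac1B\int_0^{U+B}\mathbb E_v\max_j\log W^{(j)}_{\min(v,B)}\,dv-\Big(1+\frac UB\Big)\log(M+1)-1 .$$

*Proof.* The strategy $\bar S$ has wealth $\bar W=\frac1{M+1}\sum_jW^{(j)}$, since both sides start at $1$ and have the same jump factors and logarithmic derivative. Let $\varphi(v,\sigma)=\mathbb E_v\gamma_{v-\sigma}(Z_{v-\sigma};\bar S_\sigma)$.

On input $Z_u$, the simulated path is distributed as the true continuation of the forward process. Hence
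$$\mathcal G(\hat s;x)=\frac1B\int_0^U\!\!\int_0^B\varphi(u+\sigma,\sigma)\,d\sigma\,du .$$
Enlarge the domain to $\{v\le U+B,\ \sigma\le\min(v,B)\}$. The added points have $v-\sigma>U$, so they contribute at most $L\int_U^\infty h'\le1$. By (6),
$$\mathcal G(\hat s;x)\ge\frac1B\int_0^{U+B}\mathbb E_v\log\bar W_{\min(v,B)}\,dv-1 .$$
Finally, $\bar W\ge\max_jW^{(j)}/(M+1)$. ∎

### B.5 Proof of Theorem 1

The conversion is Lemma 1 with $B=\delta$, where strategy $j$ freezes $s(Z_v,\tau_j+\delta)$. Put $p=1-e^{-M/(7\sqrt L)}$.

For $v<\delta$, the maximum in the lemma is nonnegative because $W^{(0)}=1$. For $v=u+\delta$, write $\log W^{(j)}_\delta=F(\tau_j,Z_u,\omega)$. Here $\omega$ lists the rings and new tokens in $(u,u+\delta]$, with times measured from $u$. The function $F$ does not depend on $u$, and $\omega$ is independent of all the variables in Proposition 2.

Let $u\sim\mathrm{Unif}[0,U]$. Finiteness of the NELBO makes $s$ and $|\log s|$ integrable on $[\delta,U]$, so $F(u,Z_u,\omega)$ is integrable. Propositions 2 and 1, together with (6), give
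$$\mathbb E\max_j\log W_\delta^{(j)}\ge\mathbb E\log W_\delta^{(j^\star)}=p\,\mathbb EF(u,Z_u,\omega)\ge\frac{p\delta}U\int_\delta^U\bar\gamma(v)\,dv .$$
By (2), the last integral is at least $\mathcal G(s;x)-Lh(\delta)$. Lemma 1 now yields
$$\mathcal G(\hat s;x)\ge p\,\mathcal G(s;x)-Lh(\delta)-(1+U\sqrt L)\log(M+1)-1 .$$
By (3), $Lh(\delta)\le\sqrt L(1+U)$. Since $U\ge\log4$ and $L\ge2$, the subtracted terms total at most $5\sqrt L\,U\log(M+1)$. ∎

### B.6 Proof of Theorem 2

Let $n=\lceil LU^2\rceil$, $\delta=U/n$ and $B=U$. For a guess $\tau$, define a strategy on the lag intervals $(j\delta,(j+1)\delta]$, $0\le j<n$. If $\tau-j\delta\in[2\delta,U]$, it freezes $s(Z_{v-j\delta},\tau-j\delta)$ on that interval. Otherwise it uses $\mathbf 1$.

Use the $M=2nL+1$ guesses $(k+\xi)\delta/L$, $0\le k\le2nL$, with one shared $\xi\sim\mathrm{Unif}[0,1]$. Then $M+1\le3L^2U^2$, and the number of calls is at most $nM\le4L^3U^4$.

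If $\tau=v$, Proposition 1 and (6) bound the expected final log-wealth below by
$$\Phi(\tau)=\delta\sum_{j<n}\bar\gamma(\tau-j\delta)\,\mathbb 1\{2\delta\le\tau-j\delta\le U\}.$$
This function is supported in $[2\delta,2U]$, and $\int\Phi=U\int_{2\delta}^U\bar\gamma$.

For $v\le2U$, let $\tau$ be the smallest guess with $\tau\ge v$. Then $\tau-v$ is uniform on $[0,\delta/L]$. Fix $\tau$. Its strategy is trivial after lag $\min(v,U)$, and we call its wealth at that lag $W$.

Consider a path of length $\tau$. With probability at least $1-\delta$, it has no ring in $[0,\tau-v]$, and its remainder is then a path of length $v$ from $x$. On the complementary event, (6) applied from $Z_{\tau-v}$ bounds the expected log-wealth by $L\log K$. Since $\delta L\log K\le1$,
$$\Phi(\tau)\le\mathbb E_v\max\{\log W,0\}+1 .$$
Average over $\xi$, integrate over $v$, and apply Lemma 1:
$$\mathcal G(\hat s;x)\ge\int_{2\delta}^U\bar\gamma(u)\,du-2\log(M+1)-3 .$$
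By (3) and $\delta\le1/(LU)$, we have $Lh(2\delta)\le2(1+U+\log U)/U\le4$. The total loss is at most $2\log(3L^2U^2)+7\le4\log(LU)+10$. ∎

### B.7 Proof of Theorem 3

Constants $C$ depend only on $\varepsilon$. Using (3), choose $0<u_0<u_1$ such that
$$h(u_0)+\log K-h(u_1)\le\tfrac\varepsilon4\log K\quad\text{for all }K\ge2 .$$
Take $L$ large enough that $u_1\le U$. Let $m=\lfloor\sqrt{\varepsilon L}/2\rfloor$ and $J=\lfloor\theta m\rfloor$, with $\theta=\theta(\varepsilon)>0$ chosen below. Put $\beta_j=\frac12+\frac j{2J}$.

**The data.** The table $H$ has $N=2^mJ$ independent uniform entries in $[K]^{L-m^2}$, indexed by $\{1,2\}^m\times[J]$. Draw an index $e=(c,j)$ uniformly. To form the header, repeat each symbol of $c$ exactly $m$ times. Then keep each token independently with probability $\beta_j$, and otherwise redraw it uniformly. The body is $H(e)$. At time $u$, the header is the repeated string corrupted with retention $\alpha\beta_j$.

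**With time.** Predict $\nu$ on the header, and everywhere when $u\notin[u_0,u_1]$. Together with the prior term, this costs at most $\varepsilon\mathcal L_0/2$.

For $u\in[u_0,u_1]$, decode each symbol of $c$ by majority between tokens $1$ and $2$. Give a header position the value $+1$ if it shows the correct symbol, $-1$ if it shows the other symbol, and $0$ otherwise. Given $e$, these values are independent with mean $\alpha\beta_j\ge e^{-u_1}/2$. By Hoeffding's inequality,
$$\Pr(\hat c\ne c)\le m\exp(-me^{-2u_1}/8)=o(1).$$
Compute the average of the values using $\hat c$, divide by $\alpha$, and round to the nearest $\beta_{\hat j}$. By Chebyshev's inequality, $\Pr(\hat c=c,\ \hat j\ne j)\le16\theta^2e^{2u_1}$.

Predict the one-hot vectors of $H(\hat c,\hat j)$ on the body. The body loss rate is zero on success, and at most $C\mathcal L_0$ on failure by (4). Choosing $\theta$ small proves part 1.

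**Without time: removing the parameters.** The header and the times outside $[u_0,u_1]$ contribute gain at most $\varepsilon\mathcal L_0/2$. Fix $u\in[u_0,u_1]$ and consider the body. Clipping the output to $[t/K,K/t]$ cannot decrease the gain, since this interval contains every $\lambda^i_b$. After clipping, the gain rate and the trivial loss rate are at most $CLK$ in absolute value.

Let $R$ consist of $e$ and $r-1$ other uniformly chosen indices, where $r=\lceil2^{m/2}\rceil$. Let $\Theta$ be the parameters, which have at most $P=2^{L^{1/3}}$ bits. Put $V=(e,R,H|_{R^c},\Theta)$. Given $(R,H)$, the index $e$ is uniform in $R$. Since the entries are independent,
$$I(H(e);V)\le\frac1r\,I\big(H|_R;\Theta\mid R,H|_{R^c}\big)\le\frac Pr .$$

Let $E$ be the event that some lookup falls in $R$. Let $\Psi$ equal the body gain rate on $E^c$ and the trivial body loss rate on $E$. Then $\Psi$ dominates the body gain rate. It is determined by $V$, the clean body and independent randomness, because the model can be stopped at its first lookup in $R$.

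By Pinsker's inequality, replacing the clean body by an independent uniform string changes $\mathbb E\Psi$ by at most $CLK\sqrt{P/r}=o(1)$. We make this replacement from now on.

**Without time: counting lookups.** Condition on $H,e,R,Z_u$ and the model's seed, which determine $E$ and the output. Each clean body token has conditional law $q_u(\cdot\mid Z^i_u)$. Hence each $\lambda_b^i$ has conditional mean $1$, and the conditional gain rate is nonpositive. By symmetry, the conditional trivial loss rate is $h'(u)$ per position. Therefore
$$\mathbb E\Psi\le Lh'(u)\Pr(E)\le C\mathcal L_0\Pr(E).$$

Consider an input with a uniform body, whose header is the repetition of a uniform $c$ corrupted for time $w$. Let $\phi_j(w)$ be the probability that the model looks up $(c,j)$. The law of this input does not involve $j$, so $\sum_j\phi_j(w)\le M$. Given $e$, the lookups are independent of $R\setminus\{e\}$. Thus
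$$\Pr(E)\le\frac{Mr}N+\frac1J\sum_j\phi_j(u-\log\beta_j).$$
Since $0\le-\log\beta_j\le1$, changing variables in each summand gives
$$\int_{u_0}^{u_1}\Pr(E)\,du\le\frac{u_1Mr}N+\frac{(u_1+1)M}J\le\frac{CM}{\sqrt L}.$$
The body gain on $[u_0,u_1]$ is therefore at most $C\mathcal L_0M/\sqrt L+o(1)$. For small $c_\varepsilon$, this is at most $\varepsilon\mathcal L_0/2$, which proves part 2. ∎

### B.8 Proof of Theorem 4

Fix $\zeta\in(0,1/4)$, and let $\mathcal I=\{u:\zeta^2\le t\le1-\zeta\}$. Write $o_\zeta(1)$ for quantities tending to zero with $\zeta$, uniformly in $K$ and $L$. By (2), the trivial loss outside $\mathcal I$ is $o_\zeta(1)\mathcal L_0$. On $\mathcal I$, the bound (4) is at most $C_\zeta\mathcal L_0$, and $du\le dt/\zeta$.

**A time-free model with few calls.** Let $s'=s$ when $u\in\mathcal I$ and $|\hat\alpha(z)-\alpha|\le\beta\sqrt\Delta$. Let $s'=\mathbf 1$ otherwise. For large $\beta=\beta(\zeta)$, Markov's inequality gives $\mathcal L(s')\le\mathcal L(s)+o_\zeta(1)\mathcal L_0$.

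Apply Theorem 1 to $s'$ with $M=\lceil7\sqrt L\log(1/\zeta)\rceil$. For $L$ large in terms of $\zeta$,
$$\mathcal L(\hat s)\le\mathcal L(s)+o_\zeta(1)\mathcal L_0 .$$
All guesses share one clock reading at $y$. A guess requires a call to $s$ only if it falls in an interval of length at most $2\beta\sqrt\Delta/\zeta$ inside $[\zeta^2/2,U]$. We have $p_0\le6$, because
$$\int_0^Ut^L\,du\ge\int_{U-\log2}^U(1-Le^{-u})\,du\ge\log2-\tfrac12 .$$
By (5), the guessing density on that interval is at most $C_\zeta$. The expected number of calls is therefore at most $C_\zeta\sqrt{\Delta L}$.

**Conversion to a plug-in predictor.** Let $\bar\alpha=\min\{1,\hat\alpha(z)+\zeta\}$. At a position with observed token $a$, let $r$ minimize $\sum_bD(r_b\|\hat s_b)$ over the closed convex set
$$\mathcal C=\Big\{r\in\mathbb R_{\ge0}^K:\ r_a=1,\ \ r_b\ge\frac{1-\bar\alpha}K\sum_cr_c\ \text{ for all }b\Big\}.$$
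The minimizer is positive. It satisfies $r/\sum_cr_c=\bar\alpha g_0+(1-\bar\alpha)\nu$ for a probability vector $g_0$. Output $g=(1-\zeta)g_0+\zeta\nu$, and let $S_g$ be its plug-in score at the true time.

Suppose $\alpha\le\bar\alpha$. Then $\lambda\in\mathcal C$, and first-order optimality gives
$$\sum_b\big[D(\lambda_b\|\hat s_b)-D(\lambda_b\|r_b)-D(r_b\|\hat s_b)\big]=\sum_b(\lambda_b-r_b)\log\frac{r_b}{\hat s_b}\ge0 .$$
With $\xi=1-(1-\zeta)\alpha/\bar\alpha$, the vector in (1) is $\pi=(1-\xi)r/\sum_cr_c+\xi\nu$. Hence $S_g=(1-w)r+w\mathbf 1$, where $w=\xi/(K\pi_a)\le\min\{1,\xi/t\}$. By convexity,
$$\ell_u(z;S_g)\le\ell_u(z;\hat s)+\min\{1,\xi/t\}\,\ell_u(z;\mathbf 1). \tag{7}$$

Three cases cover all times and inputs.

- *Either $|\hat\alpha-\alpha|\le\zeta$ or $\alpha\le\zeta$.* Then (7) holds with $\xi\le3\zeta/\alpha$. By (2), the added loss is at most $L\int_0^1\min\{1,\frac{3\zeta}{t(1-t)}\}\log\frac Kt\,dt=o_\zeta(1)\mathcal L_0$.
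- *$u\in\mathcal I$ and $|\hat\alpha-\alpha|>\zeta$.* By (4) and Markov's inequality, the loss is at most $C_\zeta\Delta\mathcal L_0$.
- *$t<\zeta^2$.* Since $\pi\ge\zeta/K$ and $\mathbb E\frac1K\sum_b\lambda^i_b=1$, the expected loss rate is at most $L(h'(u)+1/\zeta+\log(K/\zeta))$. This integrates to $o_\zeta(1)\mathcal L_0$.

Choose $\zeta$ small in terms of $\varepsilon$, and then $C_\varepsilon$ large. ∎

### B.9 Proof of Theorem 5

Let $s$ and $\pi$ be given by (1) with $f=g$. Apply Theorem 1 with $M=\lceil7\sqrt L\log L\rceil$. All $M$ scores are computed from the single evaluation $g(y)$, and
$$\mathcal L(\hat s)\le\mathcal L(g)+O(\sqrt L\,U\log L).$$
Set $\bar s=\sqrt{s\hat s}$ entrywise. Since $D(\lambda\|a)+D(\lambda\|b)-2D(\lambda\|\sqrt{ab})=(\sqrt a-\sqrt b)^2$,
$$\frac1K\int_0^U\mathbb E\sum_i\big\|\sqrt{s^i}-\sqrt{\hat s^i}\big\|_2^2\,du\le2\big(\mathcal L(g)-\mathcal L(\bar s)\big)+O(\sqrt L\,U\log L). \tag{8}$$

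Let $\hat\pi^i=\hat s^i/\sum_b\hat s^i_b$. The vectors $\sqrt{\pi^i}$ and $\sqrt{\hat\pi^i}$ are the Euclidean normalizations of $\sqrt{s^i}$ and $\sqrt{\hat s^i}$. Also $\|\sqrt{s^i}\|_2^2=1/\pi^i_{z^i}$. Therefore
$$\|\pi^i-\hat\pi^i\|_1^2\le4\big\|\sqrt{\pi^i}-\sqrt{\hat\pi^i}\big\|_2^2\le16\,\pi^i_{z^i}\big\|\sqrt{s^i}-\sqrt{\hat s^i}\big\|_2^2 .$$
Since $K\pi^i_{z^i}\le\max\{1,Kg^i_{z^i}\}$,
$$\|\pi-\hat\pi\|_z^2\le\frac{16}{LK}\sum_i\big\|\sqrt{s^i}-\sqrt{\hat s^i}\big\|_2^2 . \tag{9}$$

Define $\hat\alpha=\min\{1,\|\hat\pi-\nu\|_z/\|g-\nu\|_z\}$, with value $1$ if the denominator vanishes. Like $\bar s$, it uses only $g(y)$ and $g(z)$. Because $\pi-\nu=\alpha(g-\nu)$, the triangle inequality gives
$$\|g-\nu\|_z\,|\hat\alpha-\alpha|\le\|\pi-\hat\pi\|_z .$$
Square this and integrate over $u\le U$, using (8), (9) and $dt\le du$. The remaining times have probability $1/(KL)$, and the integrand there is at most $4$. ∎
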